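# Optimal sub-sampling of variables for active covariance estimation is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an $n\times n$ covariance matrix when about $m$ variables can be read from each sample. With equal variances, the estimator of Pavez and Ortega has about $(n/m)^2$ times the squared Frobenius error of the complete data estimator. We determine how far this factor can be reduced on a class of Gaussian models of approximate rank $k$, where $m\ll k\ll n$. The minimax factor is of order $(k/m)^2$, and an unbiased batch algorithm attains it by exhaustive search. However, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial time rule for choosing the variables improves on $(n/m)^2$, even in the leading constant, and even if the estimator has unlimited computing time. The same bound holds unconditionally for every fixed vector of sub-sampling probabilities.

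## 1. Introduction

In the model of Pavez and Ortega [1], variable $i$ of each sample is observed with probability $p_i$, subject to a budget $\sum_i p_i=m$. Their active algorithm works in batches and updates $\mathbf p$ from the estimated variances. They argue that for approximately low rank matrices, active estimation can come close to estimation from complete data. They also remark that a more accurate update of $\mathbf p$ could improve their algorithm.

We show that a far better update can exist and yet be impossible to compute efficiently. We consider $T$ samples of $n$ variables with unit variance, each of which is nearly a sparse combination of $k$ unknown *anchor* variables. The table gives the mean squared Frobenius error in units of $n^2/T$, which is the order of the error with complete data.

| Choice of variables | Estimator | Error |
|---|---|---|
| Design of [1] | that of [1] | at most $(1+2\Vert\boldsymbol\Sigma\Vert_F^2/n^2)(n/m)^2$ |
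| Any fixed $\mathbf p$ | any | worst case at least $(1-\epsilon)(n/m)^2$ |
| Any polynomial time rule, if $\mathsf{NP}\ne\mathsf{RP}$ | any | worst case at least $(1-\epsilon)(n/m)^2$ |
| Best rule | best | worst case of order $(k/m)^2$ |

Our hard matrices satisfy $\|\boldsymbol\Sigma\|_F^2=o(n^2)$, so the first three rows agree in the leading constant. The last row can be much smaller. For $m=n^{0.5}$ and $k=n^{0.51}$, sub-sampling costs a factor of order $n^{0.02}$ with unlimited computation, and a factor $n$ otherwise.

The gain comes from reading small sets of variables that are almost linearly dependent. We construct matrices in which such sets are plentiful, but every useful one encodes an approximate solution of an NP-hard problem.

Section 2 discusses earlier work. The model is set up in Section 3 and the main results are stated in Section 4. Section 5 gives the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

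## 2. Related work

Lounici [2] and Cai and Zhang [3] obtain minimax rates when the missing entries are not chosen by the analyst. Operator norm bounds were later improved in [4, 5], and computational limits with missing data are studied in [6]. Lower bounds against adaptively chosen coordinates appear in Gonen et al. [7] for subspace learning, and in Eldar et al. [8] for Toeplitz matrices. Those two bounds are information theoretic, and on our class no such bound can exceed order $(k/m)^2$. We know of no earlier computational lower bound for active covariance estimation.

The closest result is that of Foster, Kale and Karloff [9], who build on the hardness of variable selection [10]. They show that online regression from a few features per round is hard. There, each prediction must be made from the features just read, so sparse regression is part of the task. Here the target is simply $\boldsymbol\Sigma$, the rate $1/T$ is attainable in polynomial time, and we find the sharp constant for efficient rules. Hardness is also known for A-optimal regression design under partition constraints [11]. Blanc et al. [12] derive gaps in sample complexity from NP-hardness in PAC learning. In our result the estimator is unrestricted, because the data collected by an efficient rule do not contain the missing information.

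Several of our tools are borrowed. Lemma 2 is a Gaussian version of the Label Cover reductions in [13, 14, 10]. Lemma 1 uses the van Trees argument [15]. The split into large and small coordinates in Lemma 3 is standard in random matrix theory [16], and Algorithm 1 uses the classical idea of a difference estimator.

## 3. Problem formulation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The coordinate vectors are $\mathbf e_i$, and $\odot$ is the entry-wise product. We fix rationals $0<\alpha<\beta<1$ and set
$$m=\lfloor n^\alpha\rfloor,\qquad k=\lfloor n^\beta\rfloor .$$
Asymptotic notation refers to $n\to\infty$, and is uniform in everything except the constants declared fixed.

### 3.2 Samplers and estimators

Independent vectors $\mathbf x^{(1)},\dots,\mathbf x^{(T)}\sim N(\mathbf 0,\boldsymbol\Sigma)$ arrive in order. A *sampler* reads coordinates of the current vector one at a time. It uses private randomness and all values read so far to choose the next coordinate, or to move to the next vector. Let $S_t$ be the set read from $\mathbf x^{(t)}$. An *estimator* $\widehat{\boldsymbol\Sigma}$ is any measurable function of the resulting transcript, which includes the private randomness. Its risk is $\mathcal R(\boldsymbol\Sigma)=\mathbb E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F^2$.

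A sampler has *budget* $m'$ if, for all $\boldsymbol\Sigma$ and $t$,
$$\mathbb P\big(|S_t|>m'+m'^{2/3}\big)\le \exp(-m'^{1/3}/3). \tag{1}$$
This covers samplers that never read more than $m'$ coordinates of a vector. By Chernoff's inequality, it also covers independent Bernoulli sub-sampling with $\sum_ip_i\le m'$, under any rule for updating $\mathbf p$ between vectors.

A sampler is *efficient* if it is a randomized Turing machine that runs in time polynomial in $n$ and $T$, and receives each value rounded down to polynomially many binary digits.

### 3.3 The baseline

For unit variances, the design of [1] is uniform, $p_i=p=m'/n$. Let $\mathbf y=\boldsymbol\delta\odot\mathbf x$, where $\boldsymbol\delta$ is the Bernoulli mask. The estimator $\widehat{\boldsymbol\Sigma}_{\rm PO}$ of [1] averages $\mathbf y\mathbf y^\top\odot\boldsymbol\Xi^\dagger$ over the samples, where $\boldsymbol\Xi^\dagger$ equals $1/p$ on the diagonal and $1/p^2$ elsewhere. It is unbiased. Since $\mathbb E x_i^2x_j^2=1+2\Sigma_{ij}^2$, its risk satisfies
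$$\mathcal R(\boldsymbol\Sigma)\le\Big(1+\frac{2\|\boldsymbol\Sigma\|_F^2}{n^2}\Big)\frac{n^2}{T}\Big(\frac n{m'}\Big)^2. \tag{2}$$

## 4. Estimation error

Let $\mathcal U$ be the set of $n\times n$ matrices with at most $k$ nonzero columns, whose rows $\mathbf u_i$ have at most $m/4$ nonzero entries and satisfy $\|\mathbf u_i\|_1\le\sqrt n$. Define
$$\operatorname{res}_{\boldsymbol\Sigma}(\mathbf U)=\max_i\,(\mathbf e_i-\mathbf u_i)^\top\boldsymbol\Sigma(\mathbf e_i-\mathbf u_i).$$

**Definition 1.** The class $\mathcal A$ of *anchored* matrices consists of the covariance matrices with unit diagonal such that $\operatorname{res}_{\boldsymbol\Sigma}(\mathbf U)\le n^{-2}$ for some $\mathbf U\in\mathcal U$.

The nonzero columns of $\mathbf U$ index the anchors. An anchored matrix is very close to rank $k$: its trace is $n$, and its eigenvalues after the $k$-th sum to at most $1/n$. Our main result, proved in Section 6, says that (2) cannot be improved on this class by fixed or efficient samplers.

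**Theorem 1.** *Fix $\epsilon\in(0,1)$ and integers $K\ge1$ and $C\ge9$, and let $T=n^C$. For a sampler with budget $Km$ and any estimator, the inequality*
$$\sup_{\boldsymbol\Sigma\in\mathcal A,\ \|\boldsymbol\Sigma\|_F^2\le\epsilon n^2}\mathcal R(\boldsymbol\Sigma)\ \ge\ (1-\epsilon)\frac{n^2}{T}\Big(\frac n{Km}\Big)^2 \tag{3}$$
*holds*

*(a) for all large $n$, if the sampler uses independent Bernoulli variables with one fixed probability vector satisfying $\sum_ip_i\le Km$;*

*(b) for infinitely many $n$, if the sampler is efficient and $\mathsf{NP}\ne\mathsf{RP}$.*

*For estimators that are unbiased on $\mathcal A$, both statements hold for every integer $C\ge0$.*

The proof also applies when the sampler and the estimator receive in advance a matrix that is promised to be within $n^{-3}$ of $\boldsymbol\Sigma$ in every entry. So an accurate pilot estimate does not remove the difficulty. Unlimited computation does.

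**Theorem 2.** *Let $T\ge n^9$. Taking the infimum over all samplers with budget $m$ and all estimators,*
$$(1-o(1))\frac{n^2}{T}\Big(\frac km\Big)^2\le\ \inf\,\sup_{\boldsymbol\Sigma\in\mathcal A}\mathcal R(\boldsymbol\Sigma)\ \le(3+o(1))\frac{n^2}{T}\Big(\frac km\Big)^2 .$$
*The upper bound is attained by Algorithm 1, which is unbiased and uses Bernoulli sub-sampling in batches.*

For $K=1$, the two theorems differ by a factor of order $(n/k)^2$. As $\beta$ decreases to $\alpha$, its exponent approaches that of $(n/m)^2$, which is the entire cost of sub-sampling in (2).

## 5. Active covariance estimation

### 5.1 Sub-sampling for known anchors

Given $\mathbf U\in\mathcal U$, let $\boldsymbol\Pi$ be the orthogonal projector onto its column space, and put $\mathbf R=\boldsymbol\Sigma-\mathbf U\boldsymbol\Sigma\mathbf U^\top$. Since $\boldsymbol\Pi\mathbf U=\mathbf U$,
$$\boldsymbol\Sigma=\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi+(\mathbf R-\boldsymbol\Pi\mathbf R\boldsymbol\Pi). \tag{4}$$
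The first term lives on a subspace of dimension at most $k$, and we estimate it by uniform sub-sampling. For the second, $R_{ij}$ is the mean of
$$x_ix_j-(\mathbf u_i^\top\mathbf x)(\mathbf u_j^\top\mathbf x). \tag{5}$$
This quantity involves at most $m/2+2$ variables. It has very small variance when $\operatorname{res}_{\boldsymbol\Sigma}(\mathbf U)$ is small.

### 5.2 Sub-sampling for unknown anchors

**Algorithm 1.** Let $T_0=\lfloor T/(n^2\log n)\rfloor$.

1. For each $i\le j$, average $x_ix_j$ over $T_0$ new vectors. Call the resulting symmetric matrix $\widetilde{\boldsymbol\Sigma}$.
2. By exhaustive search on a grid, find $\mathbf U\in\mathcal U$ that minimizes $\operatorname{res}_{\widetilde{\boldsymbol\Sigma}}$ to within $n^{-2}$. Form $\boldsymbol\Pi$.
3. For each $i\le j$, average (5) over $T_0$ new vectors. Call the resulting symmetric matrix $\widehat{\mathbf R}$.
4. Compute $\widehat{\boldsymbol\Sigma}_{\rm PO}$ with $p=m/n$ from the remaining $(1-o(1))T$ vectors.
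5. Return $\widehat{\boldsymbol\Sigma}=\boldsymbol\Pi\widehat{\boldsymbol\Sigma}_{\rm PO}\boldsymbol\Pi+\widehat{\mathbf R}-\boldsymbol\Pi\widehat{\mathbf R}\boldsymbol\Pi$.

The batches in steps 1 and 3 are Bernoulli designs with $\mathbf p\in\{0,1\}^n$.

**Proposition 1.** *Algorithm 1 is unbiased for every zero mean distribution with finite covariance. It satisfies the upper bound of Theorem 2.*

*Proof.* Given $\mathbf U$, the matrices $\widehat{\mathbf R}$ and $\widehat{\boldsymbol\Sigma}_{\rm PO}$ have means $\mathbf R$ and $\boldsymbol\Sigma$, so (4) gives unbiasedness. The map $\mathbf X\mapsto\boldsymbol\Pi\mathbf X\boldsymbol\Pi$ is an orthogonal projection on matrices. Hence
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F^2\le\|\boldsymbol\Pi(\widehat{\boldsymbol\Sigma}_{\rm PO}-\boldsymbol\Sigma)\boldsymbol\Pi\|_F^2+\|\widehat{\mathbf R}-\mathbf R\|_F^2 .$$

For the first term, fix $\mathbf U$. Put $\mathbf Z=\mathbf y\mathbf y^\top\odot\boldsymbol\Xi^\dagger$ and $\zeta_i=x_i(\delta_i/p-1)$. Then
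$$\mathbf Z-\mathbf x\mathbf x^\top=\sum_i\zeta_i(\mathbf e_i\mathbf x^\top+\mathbf x\mathbf e_i^\top-x_i\mathbf e_i\mathbf e_i^\top)+\sum_{i<j}\zeta_i\zeta_j(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$
Given $\mathbf x$, the $\zeta_i$ are independent and centered, with variance at most $x_i^2/p$, so all terms are uncorrelated. After projection, the two kinds of matrix coefficients have squared Frobenius norms at most $9\Pi_{ii}\|\mathbf x\|^2$ and $2(\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2)$. We also have $\mathbb Ex_i^2x_j^2\le3$, $\operatorname{tr}\boldsymbol\Pi\le k$ and $\mathbb E\|\mathbf x\mathbf x^\top-\boldsymbol\Sigma\|_F^2\le2n^2$. Therefore
$$\mathbb E\|\boldsymbol\Pi(\mathbf Z-\boldsymbol\Sigma)\boldsymbol\Pi\|_F^2\le2n^2+\frac{27kn}{p}+\frac{3(k^2+k)}{p^2}=(3+o(1))\frac{n^2k^2}{m^2}.$$
Averaging divides this by $(1-o(1))T$.

For the second term, let $\tau=\operatorname{res}_{\boldsymbol\Sigma}(\mathbf U)$. Throughout $\mathcal U$ we have $\|\mathbf e_i-\mathbf u_i\|_1^2\le4n$, so
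$$\tau\le2n^{-2}+8n\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty.$$
Bernstein's inequality and a union bound give $\mathbb E\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty^2=O(\log n/T_0)=O(n^{-7}\log^2n)$. Thus $\mathbb E\tau^2=O(n^{-4})$.

With $\mathbf f=\mathbf x-\mathbf U\mathbf x$, the quantity (5) equals $f_ix_j+x_if_j-f_if_j$. Given $\mathbf U$, its second moment is at most $18\tau+9\tau^2$. It follows that $\mathbb E\|\widehat{\mathbf R}-\mathbf R\|_F^2=O(1/T_0)=O(n^2\log n/T)$, which is of lower order. ∎

### 5.3 An example with effective rank close to one

The gap persists when the effective rank $\operatorname{tr}\boldsymbol\Sigma/\|\boldsymbol\Sigma\|$ used in [1] is essentially as small as possible. Let $\rho_0=(k/m)\log n$, and consider in dimension $n+1$ the matrices
$$\boldsymbol\Sigma'=\rho\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma\in\mathcal A,\quad\rho\in[\rho_0,2\rho_0].$$
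Their effective rank is at most $1+1/\rho_0$. The sample covariance of complete data has risk
$$\mathcal R_{\rm full}=\big((\operatorname{tr}\boldsymbol\Sigma')^2+\|\boldsymbol\Sigma'\|_F^2\big)/T=(2+o(1))\rho^2n^2/T.$$

**Corollary 1.** *Let $T=n^C$ with $C\ge9$. On this class, a sampler with budget $m+1$ attains risk $(1+o(1))\mathcal R_{\rm full}$. If $\mathsf{NP}\ne\mathsf{RP}$, every efficient sampler with budget $Km$, followed by any estimator, satisfies*
$$\sup_{\boldsymbol\Sigma'}\frac{\mathcal R}{\mathcal R_{\rm full}}\ge\frac{(n/k)^2}{3K^2\log^2n}$$
*for infinitely many $n$.*

*Proof.* The data have the form $x_0\mathbf 1+(0,\mathbf x)$, where $x_0\sim N(0,\rho)$ is independent of $\mathbf x$. Always read $x_0$, estimate $\rho$ by the average of $x_0^2$, and run Algorithm 1 on the differences. The square root of the risk is at most $\rho(n+1)\sqrt{2/T}+O(nk/(m\sqrt T))$. This proves the first claim.

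Conversely, a procedure for $\boldsymbol\Sigma'$ gives one for $\boldsymbol\Sigma$ with no larger risk: draw $x_0\sim N(0,\rho_0)$ privately for each vector, and subtract $\rho_0\mathbf 1\mathbf 1^\top$ from the output. The proof of Theorem 1(b) uses efficiency only to simulate the sets $S_t$, and this simulation can draw $x_0$ too. So (3) applies, and we divide it by $\mathcal R_{\rm full}$, taking $\epsilon=1/4$. ∎

## 6. Proof of the lower bounds

### 6.1 Information carried by a set of variables

Let $\boldsymbol\Gamma$ be an $n\times n$ covariance matrix with unit diagonal, and let $P\subseteq[n]$ have size $(1-o(1))n$. Put $\nu=n^{-2}/\log n$ and $h=\nu/(2n)$. For parameters $\theta_{ij}\in[-h,h]$, indexed by the pairs $i<j$ in $P$, define
$$\boldsymbol\Sigma_\theta=(1-\nu)\boldsymbol\Gamma+\nu\mathbf I+\sum_{i<j}\theta_{ij}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top). \tag{6}$$
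This matrix has unit diagonal. The last sum has norm at most $nh$, so
$$\boldsymbol\Sigma_\theta\succeq(1-\nu)\boldsymbol\Gamma+(\nu/2)\mathbf I. \tag{7}$$
Our prior makes the $\theta_{ij}$ independent, with density $h^{-1}\cos^2(\pi\theta_{ij}/2h)$. This density has Fisher information $\pi^2/h^2$.

Fix $\lambda\in(0,1]$, and let $M\le n$ be an integer tending to infinity. Call a set $S$ *regular* if $|S|\le M$ and
$$\mathbf v^\top\boldsymbol\Gamma\mathbf v\ge\lambda\|\mathbf v_P\|^2\quad\text{for all }\mathbf v\text{ supported on }S.$$

**Lemma 1.** *Let $T\ge n^9$ and draw $\theta$ from the prior. If each $S_t$ is regular with probability at least $1-n^{-14}$, then every estimator satisfies*
$$\mathbb E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_\theta\|_F^2\ge(1-o(1))\frac{\lambda^2n^4}{M^2T}.$$
*For estimators unbiased on the family (6), the same holds for all $T\ge1$, with $\theta=0$ in place of the prior.*

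*Proof.* Let $\boldsymbol\Omega=\boldsymbol\Sigma_\theta^{-1}$. The score of one complete vector for $\theta_{ij}$ is the $(i,j)$ entry of $\boldsymbol\Omega\mathbf x\mathbf x^\top\boldsymbol\Omega-\boldsymbol\Omega$.

Whether the sampler reads given sets is determined by the values on those sets and by its private randomness. So, given $\theta$ and the transcript, $\mathbf x=\mathbf x^{(t)}$ has the usual Gaussian conditional law given $\mathbf x_{S_t}$. Let $\mathbf Q$ be the inverse of the $S_t\times S_t$ block of $\boldsymbol\Sigma_\theta$, padded with zeros. Conditionally, $\boldsymbol\Omega\mathbf x\sim N(\mathbf Q\mathbf x,\boldsymbol\Omega-\mathbf Q)$. The conditional mean of the score matrix is therefore
$$\mathbf Y_t=\mathbf Q\mathbf x\mathbf x^\top\mathbf Q-\mathbf Q.$$
The same formula holds when we condition only on the transcript up to time $t$. Hence the $\mathbf Y_t$ are martingale differences given $\theta$.

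Let $\mathbf D$ be the coordinate projector onto $P$, and put $\mu=\|\mathbf D\mathbf Q\mathbf D\|=\|\mathbf Q^{1/2}\mathbf D\mathbf Q^{1/2}\|$. Since $\mathbf D\mathbf Y_t\mathbf D$ is a difference of two positive semi-definite matrices,
$$\|\mathbf D\mathbf Y_t\mathbf D\|_F^2\le\|\mathbf D\mathbf Q\mathbf x\|^4+\|\mathbf D\mathbf Q\mathbf D\|_F^2\le\mu^2\big((\mathbf x^\top\mathbf Q\mathbf x)^2+|S_t|\big).$$
List the coordinates in the order read, followed by the unread ones. Standardize each by its conditional mean and variance given the earlier ones. This gives independent standard normal variables $\xi_1,\dots,\xi_n$ with $\mathbf x^\top\mathbf Q\mathbf x=\sum_{j\le|S_t|}\xi_j^2$.

If $S_t$ is regular, (7) gives $\mu\le1/((1-\nu)\lambda)$, and $\mathbf x^\top\mathbf Q\mathbf x\le\sum_{j\le M}\xi_j^2$. This last sum has second moment $M^2+2M$. If $S_t$ is not regular, we still have $\mu\le2/\nu$, and by Cauchy–Schwarz this event contributes $O(\nu^{-2}n^2n^{-7})=o(1)$. Thus
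$$\mathbb E\|\mathbf D\mathbf Y_t\mathbf D\|_F^2\le(1+o(1))M^2/\lambda^2. \tag{8}$$

Let $\hat\theta_{ij}$ be $(\widehat\Sigma_{ij}+\widehat\Sigma_{ji})/2-(\boldsymbol\Sigma_0)_{ij}$, clipped to $[-h,h]$. Let $\psi_{ij}$ be the derivative in $\theta_{ij}$ of the log joint density of $\theta$ and the complete data. The prior vanishes at $\pm h$, so integration by parts gives $\mathbb E[(\hat\theta_{ij}-\theta_{ij})\psi_{ij}]=1$.

In this identity we may replace $\psi_{ij}$ by its conditional mean given $\theta$ and the transcript. That mean is the score of the prior plus $\sum_t(\mathbf Y_t)_{ij}$, and these terms are orthogonal. Summing over the $N=\binom{|P|}2$ pairs and applying Cauchy–Schwarz gives
$$\mathbb E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_\theta\|_F^2\ge2\,\mathbb E\|\hat\theta-\theta\|^2\ge\frac{2N^2}{N\pi^2/h^2+\frac12\sum_t\mathbb E\|\mathbf D\mathbf Y_t\mathbf D\|_F^2}.$$
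Since $N/h^2=O(n^8\log^2n)=o(T)$, the claim follows from (8).

For an unbiased estimator with finite risk at $\theta=0$, omit the clipping and differentiate $\mathbb E_\theta\hat\theta_{ij}=\theta_{ij}$ at zero. This is valid because the Gaussian likelihood ratio is differentiable in $L^2$. We obtain the same inequality without the term $N\pi^2/h^2$. ∎

*Proof of the lower bound in Theorem 2.* Apply Lemma 1 in dimension $k$, with $\boldsymbol\Gamma=\mathbf I$, $P=[k]$, $\lambda=1$ and $M=\lfloor m+m^{2/3}\rfloor$. By (1), every procedure with budget $m$ has average risk at least $(1-o(1))k^4/(m^2T)$.

Now repeat each of the $k$ variables at least $\lfloor n/k\rfloor$ times to get $n$ variables. Their covariance is in $\mathcal A$. A procedure for them gives one for the original variables, by averaging its output over the copies. By Jensen's inequality, this divides the risk by at least $\lfloor n/k\rfloor^2$. ∎

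### 6.2 Hiding a Gaussian variable

A *Label Cover instance* consists of a $d$-regular bipartite graph $(V_1,V_2,E)$ with $|V_1|=|V_2|=\ell$, and a map $\pi_e:[A]\to[A]$ for each edge. A labeling $a$ of the vertices satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Proposition 2** ([17, 18]; see [19, Section 2]). *For every $\sigma>0$ there is an $A$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\sigma$.*

The usual statement gives a biregular graph. To make the sides equal, take $|V_2|$ copies of each left vertex and $|V_1|$ copies of each right vertex, and join all copies of adjacent vertices. This preserves the value, as one sees by choosing a random copy of each vertex.

For the rest of the proof, fix a rational $\eta\in(0,\epsilon/11]$ and set
$$c=\frac{32K}{\eta},\qquad\sigma=\frac{\eta^3}{8c^2},\qquad\lambda=1-5\eta,\qquad M=\lfloor Km+(Km)^{2/3}\rfloor\le2Km.$$

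Given an instance, let $\kappa^2=A/\eta$, and take independent standard normal variables $\omega_e$ and $\zeta_{e,b}$ for $e\in E$ and $b\in[A]$. A *lock* consists of the $2A\ell$ unit variance variables
$$g_{u,a}=\frac{\sum_{e\ni u}(\omega_e+\kappa\zeta_{e,\pi_e(a)})}{\sqrt{d(1+\kappa^2)}}\quad(u\in V_1),\qquad g_{v,b}=\frac{\sum_{e\ni v}\zeta_{e,b}}{\sqrt d}\quad(v\in V_2).$$
Its *secret* is $w=|E|^{-1/2}\sum_e\omega_e$.

A set $F$ of lock variables *covers* the edge $e=(u,v)$ if it contains $g_{u,a}$ and $g_{v,\pi_e(a)}$ for some $a$. It *opens* the lock if it covers more than an $\eta$ fraction of the edges. The opening is *cheap* if $|F|\le c\ell$.

**Lemma 2.**

1. *If the value is $1$, then $w$ is a linear combination of $2\ell$ lock variables, and the coefficient vector has squared norm $1+2\kappa^2$.*
2. *If $F$ does not open the lock, then $\operatorname{Var}(w\mid F)\ge1-2\eta$.*
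3. *If a cheap opening exists, then the value exceeds $\sigma$.*

*Proof.* 1) For a labeling that satisfies all edges, the $\zeta$ terms cancel in
$$w=\ell^{-1/2}\Big(\sqrt{1+\kappa^2}\sum_{u\in V_1}g_{u,a(u)}-\kappa\sum_{v\in V_2}g_{v,a(v)}\Big).$$

2) Let $F_u=\{a:g_{u,a}\in F\}$, and let $\phi\le\eta$ be the fraction of covered edges. Put
$$w'=|E|^{-1/2}\sum_{e=(u,v)\text{ not covered}}\Big(\omega_e-\kappa^{-1}\sum_{b\in\pi_e(F_u)}\zeta_{e,b}\Big).$$
For $g_{u,a}\in F$, the two contributions of each edge to $\operatorname{Cov}(w',g_{u,a})$ cancel. For $g_{v,b}\in F$, every uncovered edge $(u,v)$ has $b\notin\pi_e(F_u)$. So $w'$ is uncorrelated with all of $F$, and Cauchy–Schwarz gives
$$\operatorname{Var}(w\mid F)\ge\frac{\operatorname{Cov}(w,w')^2}{\operatorname{Var}w'}\ge\frac{(1-\phi)^2}{(1-\phi)(1+A/\kappa^2)}\ge1-2\eta.$$

3) At most $\eta\ell/2$ vertices have more than $2c/\eta$ labels in $F$, and they meet at most an $\eta/2$ fraction of the edges. Give each vertex a uniformly random label from its list, or any label if the list is empty. Each remaining covered edge is satisfied with probability at least $(\eta/2c)^2$. The expected fraction satisfied therefore exceeds $\eta^3/(8c^2)$. ∎

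### 6.3 A sparse mixing matrix

We will mix many secrets by a matrix with sparse rows. Any $M$ rows must stay well conditioned, although $M$ exceeds the row sparsity, and this must survive the deletion of some columns.

Let $\gamma=\min(\alpha,\beta-\alpha)/6$, $L=\lfloor n^\gamma\rfloor$ and $r=mL^3$. For $s\in[m/(16L),m]$, let $\mathbf B$ be an $n\times r$ matrix with independent entries. Each entry takes the values $\pm s^{-1/2}$ with probability $s/(2r)$ each, and is zero otherwise. Row $\mathbf b_i$ has support $Z_i$. For $W\subseteq[r]$, let $\mathbf G^W$ be the Gram matrix of the rows after the columns in $W$ are deleted.

**Lemma 3.** *With probability $1-o(1)$, both of the following hold.*

1. *For all $i\ne j$, $\big||Z_i|-s\big|\le s/L$ and $|Z_i\cap Z_j|\le2s^2/r$.*
2. *For all $W$ with $|W|\le M$ and all $\mathbf v$ with at most $M$ nonzero entries,*
$$\mathbf v^\top\mathbf G^W\mathbf v\ge\sum_i\min(1,G^W_{ii})\,v_i^2-L^{-1/5}\|\mathbf v\|^2.$$

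*Proof.* Part 1 follows from Chernoff's inequality, since $s/L^2$ and $s^2/r$ are at least $m/(256L^5)$, which grows as a power of $n$. For part 2 we prove two estimates and combine them.

*Off-diagonal entries.* Condition on supports satisfying part 1, and on the signs in row $i$. The entries $G^W_{ij}$ with $j\ne i$ are then independent. Each is a sum of at most $2s^2/r$ independent terms $\pm1/s$. It is thus sub-Gaussian with variance parameter $2/r$, and $\mathbb E\exp(r(G^W_{ij})^2/8)\le\sqrt2$. For $|S|\le M$, Markov's inequality shows that
$$\sum_{j\in S\setminus\{i\}}(G^W_{ij})^2\le\frac{32M\log n}{r}\le\frac{64K\log n}{L^3} \tag{9}$$
fails with probability at most $2^{M/2}n^{-4M}$. There are at most $n^{2M+1}$ triples $(i,S,W)$, so (9) holds for all of them with probability $1-o(1)$.

*Flat vectors.* Now remove the conditioning. Call $\mathbf z$ *flat* if it has at most $M$ nonzero entries, $\|\mathbf z\|\le1$, and $\|\mathbf z\|_\infty\le1/L$. For such a vector, the variables $X_j=(\sum_iz_iB_{ij})^2$ are independent, with
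$$\mathbb EX_j=\frac{\|\mathbf z\|^2}r,\qquad\sum_j\mathbb EX_j^2\le\frac3r+\frac{\sum_iz_i^4}{s}\le\frac{19}{mL}.$$
A sum of independent nonnegative variables falls below its mean by $\Delta$ with probability at most $\exp(-\Delta^2/(2\sum_j\mathbb EX_j^2))$ [20]. Apply this to $\mathbf z^\top\mathbf G^W\mathbf z=\sum_{j\notin W}X_j$. It gives
$$\mathbf z^\top\mathbf G^W\mathbf z\ge\|\mathbf z\|^2-M/r-L^{-1/4},$$
except with probability $\exp(-m\sqrt L/38)$.

Since $\sqrt L/\log n\to\infty$, we can take a union bound over the $n^{O(M)}$ choices of $W$ and of a flat $\mathbf z$ with entries in $n^{-4}\mathbb Z$. Rounding toward zero preserves flatness and moves a vector by at most $n^{-3}$. Also, $\|\mathbf G^W\|\le\operatorname{tr}\mathbf G^W\le2n$ by part 1. So with probability $1-o(1)$,
$$\mathbf z^\top\mathbf G^W\mathbf z\ge\|\mathbf z\|^2-2L^{-1/4}\quad\text{for all flat }\mathbf z\text{ and all }|W|\le M. \tag{10}$$

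*General vectors.* Let $\|\mathbf v\|=1$. Write $\mathbf v=\mathbf y+\mathbf z$, where $\mathbf y$ contains the entries of magnitude above $1/L$. Then $\|\mathbf y\|_1\le L$, the vector $\mathbf z$ is flat, and
$$\mathbf v^\top\mathbf G^W\mathbf v=\mathbf z^\top\mathbf G^W\mathbf z+\sum_iG^W_{ii}y_i^2+\sum_iy_i\sum_{j\ne i}G^W_{ij}(y_j+2z_j).$$
By (9), the last sum has magnitude at most $2L(64K\log n/L^3)^{1/2}=o(L^{-1/4})$. Together with (10), this proves part 2. ∎

### 6.4 The hard covariance matrices

Take a Label Cover instance with $2A\ell\le L$, where $A$ is a fixed constant. Put $s=m/(16\ell)$, and let $\mathbf B$ satisfy Lemma 3.

Form $r$ independent copies of the lock, with secrets $\mathbf w=(w_1,\dots,w_r)$. Together they have at most $mL^4\le k$ variables. These are the coordinates, indexed by a set $J$, of a Gaussian vector $\mathbf g\in\mathbb R^n$. The other coordinates are
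$$g_i=\mathbf b_i^\top\mathbf w/\|\mathbf b_i\|,\qquad i\notin J.$$
Let $\boldsymbol\Gamma=\operatorname{Cov}(\mathbf g)$, and define $\boldsymbol\Sigma_\theta$ by (6) for a set $P\subseteq J^c$.

**Lemma 4.** *For large $n$, the following hold.*

1. *If the instance has value $1$, then $\boldsymbol\Sigma_\theta\in\mathcal A$ and $\|\boldsymbol\Sigma_\theta\|_F^2\le\epsilon n^2$ for all $\theta$.*
2. *Let $|S|\le M$ and $|W|\le M$, and let $W$ contain every lock opened by $S$. Suppose that $|Z_i\cap W|\le2\eta s$ for $i\in P$, and that $Z_i\subseteq W$ for $i\in J^c\setminus P$. Then $S$ is regular.*

*Proof.* 1) For $i\in J$ take $\mathbf u_i=\mathbf e_i$. For $i\notin J$, Lemma 2 gives $g_i=\mathbf u_i^\top\mathbf g$ with $\mathbf u_i$ supported on $J$. This vector has at most $2\ell|Z_i|\le m/4$ nonzero entries and squared norm $1+2\kappa^2$. Hence $\|\mathbf u_i\|_1=O(\sqrt m)\le\sqrt n$.

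The vector $\mathbf e_i-\mathbf u_i$ is in the kernel of $\boldsymbol\Gamma$, and has at most one nonzero coordinate in $P$. Therefore
$$(\mathbf e_i-\mathbf u_i)^\top\boldsymbol\Sigma_\theta(\mathbf e_i-\mathbf u_i)=\nu(2+2\kappa^2)\le n^{-2}.$$
For distinct $i,j\notin J$, Lemma 3 gives $|\Gamma_{ij}|\le3s/r\le3L^{-3}$. Only $O(kn)$ other entries remain, so $\|\boldsymbol\Sigma_\theta\|_F^2=o(n^2)$.

2) Let $\mathbf v$ be supported on $S$. Put $\tilde v_i=v_i/\|\mathbf b_i\|$ for $i\in P$, and $\tilde v_i=0$ otherwise. Given $\mathbf g_{S\cap J}$, the secrets are independent, and those outside $W$ have variance at least $1-2\eta$ by Lemma 2. The rows indexed by $J^c\setminus P$ vanish outside $W$. Thus
$$\mathbf v^\top\boldsymbol\Gamma\mathbf v\ge\operatorname{Var}(\mathbf v^\top\mathbf g\mid\mathbf g_{S\cap J})\ge(1-2\eta)\,\tilde{\mathbf v}^\top\mathbf G^W\tilde{\mathbf v}.$$
For $i\in P$ we have $G^W_{ii}=|Z_i\setminus W|/s\ge1-2\eta-1/L$ and $\|\mathbf b_i\|^2\le1+1/L$. By Lemma 3, the right side is at least
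$$(1-2\eta)(1-2\eta-o(1))\|\mathbf v_P\|^2\ge\lambda\|\mathbf v_P\|^2.\qquad∎$$

### 6.5 Proof of Theorem 1

We have $\lambda^2\ge1-10\eta>1-\epsilon$ and $M=(1+o(1))Km$. By Lemmas 1 and 4, inequality (3) therefore holds for large $n$ whenever the instance has value $1$ and each $S_t$ is regular with probability at least $1-n^{-14}$. For unbiased estimators, take $\theta=0$ throughout the argument below.

*Part (a).* Use a perfect matching with $A=1$ and $\ell=\lfloor L/2\rfloor$. It has value $1$, and opening a lock requires more than $\eta\ell$ of its variables.

Let $W_0$ be the set of locks whose variables have total sampling probability above $\eta\ell/6$. Then
$$|W_0|\le\frac{6Km}{\eta\ell}=\frac{96Ks}{\eta}.$$
By Chernoff's inequality, $S_t$ opens any given lock outside $W_0$ with probability at most $2^{-\eta\ell}$.

Let $I=\{i\notin J:|Z_i\cap W_0|>\eta s\}$ and $q=\lceil200K/\eta^2\rceil$. If $|I|\ge q$, inclusion–exclusion applied to $q$ of these supports would give
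$$|W_0|\ge q\eta s-q^2s^2/r>96Ks/\eta,$$
a contradiction. So $|I|<q$.

Take $P=J^c\setminus I$ and $W=W_0\cup\bigcup_{i\in I}Z_i$. Then $|W|=O(s)=O(m/L)\le M$. For $i\in P$,
$$|Z_i\cap W|\le\eta s+2qs^2/r\le2\eta s.$$
By Lemma 4 and (1), $S_t$ fails to be regular with probability at most $r2^{-\eta\ell}+\exp(-(Km)^{1/3}/3)\le n^{-14}$. This proves (a).

*Part (b).* Suppose that an efficient sampler and some estimator violate (3) for all large $n$. We solve the problem of Proposition 2 in randomized polynomial time, with one-sided error.

Given an instance, choose $n$ polynomial in its size and large enough that $2A\ell\le L$. Draw $\mathbf B$, and reject if it has a zero row. Form $\boldsymbol\Gamma$, set $P=J^c$, and draw $\theta$ from the prior. Run the sampler on $T$ vectors from $N(\mathbf 0,\boldsymbol\Sigma_\theta)$. Accept if, for some $t$ and some lock, the variables of that lock in $S_t$ form a cheap opening. This can be checked in polynomial time. The estimator is never computed.

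The simulation needs only polynomially many bits. Suppose the sampler receives $q'$ binary digits of each value. Since $\boldsymbol\Sigma_\theta\succeq(\nu/2)\mathbf I$, numerical inversion of the distribution functions and Cholesky factorization produce the data to within $2^{-q'-n}$ in polynomial time, except with exponentially small probability. Each exact value has a bounded density, so it is this close to a rounding boundary with probability $O(2^{-n})$. Hence the simulated sets $S_t$ agree with the exact ones except with exponentially small probability.

If the value is at most $\sigma$, Lemma 2 shows that no cheap opening exists. We never accept.

If the value is $1$, condition on a matrix $\mathbf B$ that satisfies Lemma 3. Because (3) fails, some $S_t$ fails to be regular with probability greater than $n^{-14}$. On the other hand, a set of size at most $M$ that opens no lock cheaply opens at most
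$$\frac{M}{c\ell}\le\frac{\eta m}{16\ell}=\eta s$$
locks. Taking these locks as $W$ in Lemma 4 shows that such a set is regular. By (1), $|S_t|>M$ has negligible probability. So we accept with probability at least $n^{-14}/3$.

Repeating the procedure $O(n^{14})$ times places an NP-hard problem in $\mathsf{RP}$, and hence $\mathsf{NP}=\mathsf{RP}$. ∎

Finally, $\|\boldsymbol\Sigma_\theta-\boldsymbol\Sigma_0\|_\infty\le h=o(n^{-3})$. In (a), $\boldsymbol\Sigma_0$ does not depend on $\mathbf p$. In (b), the reduction can compute $\boldsymbol\Sigma_0$ to polynomially many digits and pass it to the sampler. This justifies the remark after Theorem 1.

## 7. Conclusion

On anchored covariance matrices, the minimax cost of reading $m$ variables per sample is of order $(k/m)^2$. For fixed probabilities, and for all polynomial time samplers unless $\mathsf{NP}=\mathsf{RP}$, the cost is of order $(n/m)^2$. When $\|\boldsymbol\Sigma\|_F^2=o(n^2)$, the method of Pavez and Ortega is optimal among these samplers in the leading constant.

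These are worst case statements, and better updates may still help on particular data. We have not optimized the requirement $T\ge n^9$. The lower bounds use the budget on each vector, so they do not cover samplers that save their budget to read a few vectors in full. We leave open whether the hardness persists when the budget is increased by a power of $n$.
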